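\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\torus}{\mathbb{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\rel}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\lu}{\mathbf{u}}
\newcommand{\lrs}{\textsc{lrs}\xspace}

\title{A Short Proof that Prefix-Independent $\omega$-Regular Properties
of Simple Linear Recurrence Sequences Are Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almagor, Karimov, Kelmendi, Ouaknine and Worrell proved that one can decide
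whether the sequence of signs of a given simple linear recurrence sequence
belongs to a given prefix-independent $\omega$-regular language. We give a
simpler proof. The algorithm refines a finite-state over-approximation of a
tail of the sign sequence until the approximation lies inside the language or
is disjoint from it. Correctness is immediate, and termination follows from a
short counting argument. Like the original, the proof uses the theorems of
Skolem--Mahler--Lech, Evertse, Kronecker and Tarski. It dispenses with Masser's
bound on multiplicative relations, with the computation of recurrence bounds,
and with return words and transition monoids. The same counting argument
replaces Sem\"enov's theorem in the companion result, on arbitrary
$\omega$-regular properties of the signs of a fixed simple sequence.
\end{abstract}

\section{Introduction}

B\"uchi~\cite{Buchi} decided the monadic second-order theory of
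$\langle\nat,<\rangle$ by translating formulas into automata. When the structure
is expanded by unary predicates, as in the work of Elgot and Rabin~\cite{ER}, the
translation leaves an acceptance problem: does a given automaton accept the
infinite word that encodes the predicates? Sem\"enov~\cite{Semenov} solved this
problem for effectively almost periodic words.

Linear loops supply natural instances. The successive values of a variable in
the loop
\[
\mathbf{while}\ \mathrm{true}\ \mathbf{do}\ \mathbf v\leftarrow M\mathbf v
\]
form a linear recurrence sequence (\lrs), which is \emph{simple} when $M$ is
diagonalisable. Their signs form an infinite word over $\{-,0,+\}$, the
\emph{sign description} of the sequence. Almagor, Karimov, Kelmendi, Ouaknine and
Worrell~\cite{AKKOW} proved two theorems about such words.

\begin{thm}\label{th:fixed}
For each simple rational \lrs $\lu$ there is an algorithm that takes an
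$\omega$-regular language and determines whether it contains the sign
description of $\lu$.
\end{thm}

In their main theorem the sequence becomes part of the input. In return,
membership in the language must be insensitive to finite prefixes.

\begin{thm}[Main theorem]\label{th:main}
There is an algorithm that takes a simple rational \lrs $\lu$ and a
prefix-independent $\omega$-regular language $\lang$, and determines whether
$\lang$ contains the sign description of $\lu$.
\end{thm}

We give a short proof of Theorem~\ref{th:main}, which also yields
Theorem~\ref{th:fixed} and the extension in~\cite{AKKOW} to several sequences and
semi-algebraic predicates. We compute $\omega$-regular sets $Y_1,Y_2,\ldots$,
each containing a tail of the sign description, and stop as soon as some $Y_k$
is contained in $\lang$ or disjoint from it. Any answer obtained in this way is
correct. Only termination needs an argument, and no constant in that argument
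has to be computed. Its core is Lemma~\ref{lem:local}, which comes down to the
fact that a surjection between finite sets of equal size is a bijection.

\paragraph{Related Work}
The proof in~\cite{AKKOW} has three stages. First, a tail of the sign description
is shown to be the coding of a rotation on a torus. Second, the factors that
occur infinitely often, and bounds on their gaps, are computed; this uses
Masser's theorem on multiplicative relations~\cite{Masser}. Third, a fixed-point
iteration over return words, in a monoid attached to the automaton, finds a
factor from which acceptance can be read off. The simplest treatment of the third
stage that we know is Vahanwala's~\cite[Theorem~11]{Vahanwala}, which uses parity
automata and ``saturated'' factors. It takes a decision procedure for the
recurrent factors as given, and still computes gap bounds and return words.

We keep the first stage, whose ideas are those of~\cite{AKKOW} and, before that,
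of Ouaknine and Worrell~\cite{OW}. We prove it in full from the same classical
theorems, in the language of toric words~\cite{Power,Toric}. The device of
recording a residue class in an extra coordinate comes
from~\cite[Theorem~5.4]{Toric}. Our contribution is to replace the second and
third stages by the refinement loop and Lemma~\ref{lem:local}.

That acceptance of a uniformly recurrent word can be read from a finite prefix
goes back to Sem\"enov; see~\cite{MSU} and~\cite[Chapter~3]{Karimov},
and~\cite{Preservation,LB} for recent proofs of related statements by
Krohn--Rhodes decomposition and by state elimination. The statement closest to
Lemma~\ref{lem:local} that we know is~\cite[Proposition~5]{Sadic}. It compares
two uniformly recurrent words and is deduced from a quantitative form of
Sem\"enov's theorem. Our lemma covers all words with admissible factors of one
fixed length, and is proved directly. Its tool, a factor of minimal rank, is
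classical in the theory of codes (see~\cite[Section~10.3]{KP}); we apply it to
the restriction of the automaton to every set of states. Finally, it is a known
principle that algorithms for minimal subshifts need only an enumeration of the
forbidden words; see~\cite{DKB,Salo}. This principle lies behind the removal of
Masser's theorem.

\paragraph{Organisation}
Section~\ref{sec:desc} fixes terminology and outlines the proof.
Section~\ref{sec:torus} represents sign descriptions on a torus.
Section~\ref{sec:decide} contains the counting argument and the algorithm, and
Section~\ref{sec:ext} the extensions.

\section{Sign descriptions and automata}
\label{sec:desc}

A rational \lrs $\lu=\langle u_n\rangle_{n\in\nat}$ is given by a linear
recurrence with constant rational coefficients and by rational initial values.
It is \emph{simple} if the characteristic polynomial of its shortest recurrence
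has no repeated root. In that case one can compute algebraic numbers $c_i$ and
$\Lambda_i\neq0$ with
\begin{equation}\label{eq:power}
u_n=\sum_{i=1}^d c_i\Lambda_i^n\qquad(n\ge1).
\end{equation}
(A characteristic root $0$ affects only $u_0$.) We call any real sequence given
in the form~\eqref{eq:power}, with algebraic $c_i$ and $\Lambda_i\ne0$, a
\emph{real power sum}. Its \emph{sign description} is the word
$\sigma\in\{-,0,+\}^\omega$ in which $\sigma_n$ is the sign of $u_n$.

We use standard exact computation with algebraic numbers, including the
recognition of roots of unity and their orders. A \emph{semi-algebraic} set is
given by a Boolean combination of polynomial inequalities with real algebraic
coefficients; we identify $\com$ with $\rel^2$. By Tarski's
theorem~\cite{Tarski}, emptiness of such a set is decidable, and any first-order
definition over the ordered field of reals can be effectively put in this form.

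\subsection{Words and languages}

Let $\Sigma$ be a finite alphabet. A \emph{factor} of a word is a finite block of
consecutive letters. A word $\alpha\in\Sigma^\omega$ is \emph{uniformly
recurrent} if each of its factors occurs in all its sufficiently long factors.
For $k\geq1$ put
\[
X_k(\alpha)=\{x\in\Sigma^\omega:\text{every factor of $x$ of length $k$ is a
factor of $\alpha$}\}.
\]
This set contains all suffixes of $\alpha$.

As in~\cite{AKKOW}, an $\omega$-regular language is given by a deterministic
Muller automaton. This has a finite set of states $Q$, an initial state $q_0$, a
transition function $\delta:Q\times\Sigma\to Q$ and a family $F$ of subsets of
$Q$. It accepts a word when the states visited infinitely often by its run form
a member of $F$. Inclusion and disjointness of $\omega$-regular languages are
decidable~\cite{Buchi,PP}. A language $\lang$ is \emph{prefix-independent} if
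$wx\in\lang\Leftrightarrow x\in\lang$ for all $w\in\Sigma^*$ and
$x\in\Sigma^\omega$.

\subsection{Proof sketch}

From some unknown position on, $\sigma$ records which of finitely many open
subsets of a torus contains the point $\lambda^n$
(Proposition~\ref{prop:pres}). The corresponding suffix $\alpha$ is therefore
uniformly recurrent (Lemma~\ref{lem:orbit}). For large $k$, a prefix-independent
$\omega$-regular language cannot separate two words of $X_k(\alpha)$
(Lemma~\ref{lem:local}). The algorithm computes supersets $Y_k$ of $X_k(\alpha)$
that equal $X_k(\alpha)$ for large $k$. It never needs to know how large.

\section{Sign descriptions of simple \lrs code rotations}
\label{sec:torus}

Let $\torus=\{z\in\com:|z|=1\}$. Points of $\torus^D$ are multiplied
coordinatewise.

\begin{definition}[Presentation]
A \emph{presentation} of $\sigma\in\Sigma^\omega$ consists of a point
$\lambda\in\torus^D$ with algebraic coordinates and pairwise disjoint, open,
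semi-algebraic subsets $U_a$ of $\torus^D$, for $a\in\Sigma$, such that for some
$N\in\nat$,
\[
\lambda^n\in U_{\sigma_n}\qquad\text{for all }n\ge N.
\]
We call $N$ a \emph{threshold}. It is not part of the presentation.
\end{definition}

\begin{proposition}\label{prop:pres}
From a real power sum one can compute a presentation of its sign description.
\end{proposition}

\subsection{A lower bound on power sums}

Call $v_n=\sum_{j=1}^s b_j\gamma_j^n$ \emph{non-degenerate} if $s\ge1$, the $b_j$
and $\gamma_j$ are non-zero algebraic numbers, and no quotient
$\gamma_i/\gamma_j$ with $i\ne j$ is a root of unity. We quote two classical
results.

\begin{theorem}[Skolem--Mahler--Lech; see {\cite[Section~2.1]{EPSW}}]
\label{th:sml}
A non-degenerate sum $v_n$ vanishes for only finitely many $n\in\nat$.
\end{theorem}

\begin{theorem}[Evertse; a special case of {\cite[Theorem~2]{Evertse}}]
\label{th:evertse}
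Let $K\subset\com$ be a number field, $\Pi$ a finite set of prime ideals of its
ring of integers $\mathcal O_K$, $s\geq1$ and $\varepsilon>0$. There is $C>0$
with the following property. If $x_1,\ldots,x_s\in\mathcal O_K$ have all their
prime divisors in $\Pi$, and no non-empty subsum of $x_1+\cdots+x_s$ vanishes,
then
\[
|x_1+\cdots+x_s|\ \ge\ C\,\|x\|^{-\varepsilon}\max_j|x_j|,
\]
where $\|x\|$ is the largest modulus of a conjugate of any $x_j$.
\end{theorem}

Their consequence below is well known (see the appendix of~\cite{FH}). We include
the derivation.

\begin{lemma}\label{lem:growth}
If $v_n$ is non-degenerate and $0<\theta<\rho=\max_j|\gamma_j|$, then
$|v_n|>\theta^n$ for all large $n$.
\end{lemma}

\begin{proof}
Choose an integer $g\ge1$ such that all $gb_j$ and $g\gamma_j$ are algebraic
integers, and put $x_j=g^{n+1}b_j\gamma_j^n$. The prime divisors of the $x_j$ lie
in a finite set independent of $n$, and there is a constant $H>1$ with
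$\|x\|\le H^n$ for $n\geq1$. Choose $\varepsilon>0$ with
$\rho H^{-\varepsilon}>\theta$. For large $n$ no non-empty subsum vanishes, by
Theorem~\ref{th:sml}. Applying Theorem~\ref{th:evertse} and dividing by $g^{n+1}$
gives $|v_n|\ge C'(\rho H^{-\varepsilon})^n$ with a constant $C'>0$, and this
eventually exceeds $\theta^n$.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:pres}}

Let $u_n$ be as in~\eqref{eq:power}. Compute $P\ge1$ such that
$\Lambda_i^P=\Lambda_j^P$ whenever $\Lambda_i/\Lambda_j$ is a root of unity.
Define $\lambda=(\lambda_0,\ldots,\lambda_d)\in\torus^{d+1}$ by
\[
\lambda_0=e^{2\pi\mathbf i/P},\qquad
\lambda_i=\Lambda_i/|\Lambda_i|\quad(1\le i\le d).
\]

Fix $0\le\ell<P$ and consider the indices $n=\ell+Pt\geq1$. Grouping the terms
of~\eqref{eq:power} by the value $\gamma$ of $\Lambda_i^P$ gives
\begin{equation}\label{eq:class}
u_n=\sum_\gamma b_\gamma\gamma^t,\qquad
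b_\gamma=\sum_{i:\,\Lambda_i^P=\gamma}c_i\Lambda_i^\ell .
\end{equation}
Discard the groups with $b_\gamma=0$, and let $I$ be the set of indices $i$ that
remain. If $I$ is empty, then $u_n=0$ for all these $n$. In this case put
$V_{\ell,0}=\torus^{d+1}$ and $V_{\ell,+}=V_{\ell,-}=\emptyset$.

Otherwise let $\rho=\max_{i\in I}|\Lambda_i|$ and
\[
f(z)=\operatorname{Re}\sum_{i\in I,\ |\Lambda_i|=\rho}c_iz_i .
\]
Take $\theta\in(0,\rho)$ larger than every $|\Lambda_i|$ that is less than
$\rho$. Since $u_n$ is real,
\[
u_n=\rho^nf(\lambda^n)+o(\theta^n).
\]
By the choice of $P$, what remains of~\eqref{eq:class} is non-degenerate as a
function of $t$. So Lemma~\ref{lem:growth} gives
$|u_n|>\theta^{Pt}=\theta^{n-\ell}$ for large $t$. Hence $f(\lambda^n)$ is
eventually non-zero and has the sign of $u_n$. In this case put
$V_{\ell,+}=\{f>0\}$, $V_{\ell,-}=\{f<0\}$ and $V_{\ell,0}=\emptyset$.

In both cases $\lambda^n\in V_{\ell,\sigma_n}$ for all large $n\equiv\ell\pmod P$.
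The coordinate $z_0$ identifies the residue class, so we set
\[
U_a=\bigcup_{0\le\ell<P}\{z\in V_{\ell,a}:|z_0-\lambda_0^\ell|<1/P\}
\qquad(a\in\{-,0,+\}).
\]
These sets are open, semi-algebraic and computable, and
$\lambda^n\in U_{\sigma_n}$ for all large $n$. They are disjoint because distinct
$P$-th roots of unity are at distance at least $4/P$.\qed

\subsection{Orbits and factors}

For $z\in\torus^D$ and $v\in\intg^D$ write $z^v=\prod_i z_i^{v_i}$. Given
$\lambda\in\torus^D$, consider the compact group
\[
G=\{z\in\torus^D: z^v=1\text{ for all $v\in\intg^D$ with }\lambda^v=1\}.
\]
In multiplicative notation, Kronecker's approximation theorem reads as follows.

\begin{theorem}[Kronecker; see {\cite[Chapter~III]{Cassels}}]\label{th:kronecker}
The set $\{\lambda^n:n\in\nat\}$ is dense in $G$.
\end{theorem}

Now let $\lambda$ and $(U_a)_{a\in\Sigma}$ be a presentation of $\sigma$ with
threshold $N$. To a word $w=w_0\cdots w_{k-1}$ we attach the open semi-algebraic
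set
\[
U_w=\{z\in\torus^D:\lambda^jz\in U_{w_j}\text{ for }0\le j<k\}.
\]

\begin{lemma}\label{lem:orbit}
The word $\alpha=\sigma_N\sigma_{N+1}\cdots$ is uniformly recurrent, and its
factors are the words $w$ with $U_w\cap G\ne\emptyset$.
\end{lemma}

\begin{proof}
As the $U_a$ are disjoint, $w$ occurs in $\sigma$ at position $n\ge N$ exactly
when $\lambda^n\in U_w$. So $U_w$ meets $G$ if $w$ is a factor of $\alpha$.
Conversely, suppose that $U_w$ meets $G$. For each $z\in G$ the points
$\lambda^jz$, $j\in\nat$, are dense in $Gz=G$. Thus the open sets
$\lambda^{-j}U_w$ cover $G$, and by compactness those with $j\le B$ suffice, for
some $B$. Taking $z=\lambda^n$, we see that for every $n\ge N$ the word $w$ occurs
at one of the positions $n,\ldots,n+B$. This proves both claims.
\end{proof}

\section{Deciding membership}
\label{sec:decide}

\subsection{A counting argument}

\begin{lemma}\label{lem:local}
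Let $\alpha$ be uniformly recurrent and let $\lang$ be $\omega$-regular. For all
sufficiently large $k$ the following hold.
\begin{enumerate}
\item[(i)] Whether a word $x\in X_k(\alpha)$ lies in $\lang$ depends only on its
first $k$ letters.
\item[(ii)] If $\lang$ is prefix-independent, then $X_k(\alpha)\subseteq\lang$ or
$X_k(\alpha)\cap\lang=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic Muller automaton for $\lang$. For $S\subseteq Q$ and a finite
word $w$, consider the paths labelled $w$ that start anywhere in $S$ and never
leave $S$. Let $S(w)$ be the set of their last states. For every letter $a$,
\begin{equation}\label{eq:mono}
S(aw)\subseteq S(w),\qquad S(wa)=\delta(S(w),a)\cap S .
\end{equation}
So $|S(w)|$ cannot increase when $w$ is extended on either side. Let $r_S$ be its
minimum over the factors $w$ of $\alpha$. A factor attaining the minimum occurs in
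all sufficiently long factors. As there are finitely many sets $S$, there is $m$
such that
\[
|S(w)|=r_S\quad\text{for all $S\subseteq Q$ and all factors $w$ of $\alpha$ with
$|w|\ge m$.}
\]

Let $k>m$ and $x\in X_k(\alpha)$. For $n\ge m$ put $S_n=S(x_{n-m}\cdots x_{n-1})$,
and write $Q_n$ for this set when $S=Q$. By~\eqref{eq:mono},
\[
\delta(S_n,x_n)\ \supseteq\ S(x_{n-m}\cdots x_n)\ \subseteq\ S_{n+1}.
\]
The sets $S_n$, $S(x_{n-m}\cdots x_n)$ and $S_{n+1}$ all have $r_S$ elements.
Hence both inclusions are equalities, and
\begin{equation}\label{eq:bij}
\delta(\cdot,x_n)\text{ maps $S_n$ bijectively onto $S_{n+1}$.}
\end{equation}

Let $q_0,q_1,\ldots$ be the run on $x$, so that $q_{n+1}=\delta(q_n,x_n)$. For
$n\geq m$ we have $q_n\in Q_n$ and $S_n\subseteq Q_n$. Applying~\eqref{eq:bij} to
both $Q$ and $S$ gives
\[
q_n\in S_n\iff q_{n+1}\in S_{n+1}.
\]
By the definition of $S_n$, the run eventually stays in $S$ if and only if
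$q_n\in S_n$ for all large $n$. We have just shown that this is equivalent to
$q_m\in S_m$, a condition on $x_0\cdots x_{m-1}$ alone. The set of states visited
infinitely often is the smallest $S$ in which the run eventually stays, so it too
is determined by $x_0\cdots x_{m-1}$. This proves~(i).

For~(ii), each $x\in X_k(\alpha)$ shares its first $k$ letters with some suffix
$\beta$ of $\alpha$, and $\beta\in X_k(\alpha)$. By~(i) and prefix-independence,
$x\in\lang\Leftrightarrow\beta\in\lang\Leftrightarrow\alpha\in\lang$.
\end{proof}

\subsection{The algorithm}

Theorem~\ref{th:main} follows from Proposition~\ref{prop:pres} and the next
statement.

\begin{proposition}\label{prop:decide}
Given a presentation of a word $\sigma\in\Sigma^\omega$ and a prefix-independent
$\omega$-regular language $\lang$, one can decide whether $\sigma\in\lang$.
\end{proposition}

\begin{proof}
For $k\geq1$ define
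\begin{align*}
G_k&=\{z\in\torus^D:z^v=1\text{ for all $v\in\{-k,\ldots,k\}^D$ with }
\lambda^v=1\},\\
W_k&=\{w\in\Sigma^k:U_w\cap G_k\ne\emptyset\},\\
Y_k&=\{x\in\Sigma^\omega:\text{every factor of $x$ of length $k$ lies in }W_k\}.
\end{align*}
A semi-algebraic description of $G_k$ is obtained by testing finitely many
equations $\lambda^v=1$. Tarski's theorem then lets us compute $W_k$, and $Y_k$ is
recognised by an automaton that remembers the last $k$ letters. The algorithm is:
\begin{quote}
For $k=1,2,\ldots$: if $Y_k\subseteq\lang$, answer \textbf{yes}; if
$Y_k\cap\lang=\emptyset$, answer \textbf{no}.
\end{quote}
Let $\alpha$ be the suffix of $\sigma$ from Lemma~\ref{lem:orbit}.

\emph{Correctness.} Since $G\subseteq G_k$, Lemma~\ref{lem:orbit} gives
$\alpha\in Y_k$ for every $k$. So any answer is correct for $\alpha$, and by
prefix-independence for $\sigma$.

\emph{Termination.} The subgroup $\{v:\lambda^v=1\}$ of $\intg^D$ is finitely
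generated, so $G_k=G$ for all large $k$. Then $Y_k=X_k(\alpha)$ by
Lemma~\ref{lem:orbit}. As $\alpha$ is uniformly recurrent,
Lemma~\ref{lem:local}(ii) shows that one of the two tests eventually succeeds.
\end{proof}

This completes the proof of the main theorem. When the sequence is fixed, the
same loop handles every $\omega$-regular language.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Build a presentation of the sign description $\sigma$, together with a threshold
$N$, into the algorithm, and write $\sigma=p\alpha$ with $|p|=N$. Run the loop
above with $Y_k$ replaced by
\[
Z_k=\{px: x\in Y_k\text{ and $x$ has the same first $k$ letters as }\alpha\}.
\]
This set is $\omega$-regular, it is computable because the letters of $\sigma$
are, and it contains $\sigma$. So any answer is correct. For large $k$ we have
$Y_k=X_k(\alpha)$, and Lemma~\ref{lem:local}(i), applied to the $\omega$-regular
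language $\{x:px\in\lang\}$, gives $Z_k\subseteq\lang$ or
$Z_k\cap\lang=\emptyset$.
\end{proof}

As in~\cite{AKKOW}, this second algorithm is not obtained uniformly from $\lu$,
because Theorems~\ref{th:sml} and~\ref{th:evertse} provide no bound on $N$.

\section{Extensions}
\label{sec:ext}

Proposition~\ref{prop:decide} holds over any finite alphabet, so the two
extensions in~\cite[Section~6]{AKKOW} reduce to constructing presentations.

\subsection{Several sequences}

\begin{theorem}\label{th:multi}
Given simple rational \lrs $\lu^{(1)},\ldots,\lu^{(s)}$ and a prefix-independent
$\omega$-regular language over $\{-,0,+\}^s$, one can decide whether the language
contains the letterwise product of their sign descriptions.
\end{theorem}

\begin{proof}
Let $\lambda^{(i)}$ and $(U^{(i)}_a)_a$ present the $i$-th sign description. Then
the point $(\lambda^{(1)},\ldots,\lambda^{(s)})$ and the sets
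$U^{(1)}_{a_1}\times\cdots\times U^{(s)}_{a_s}$ present the product. Apply
Proposition~\ref{prop:decide}.
\end{proof}

\subsection{Semi-algebraic predicates}

For semi-algebraic sets $T_1,\ldots,T_h\subseteq\rel^s$, the \emph{zone
description} of $\lu^{(1)},\ldots,\lu^{(s)}$ is the word whose $n$-th letter is
$\{j:(u^{(1)}_n,\ldots,u^{(s)}_n)\in T_j\}$.

\begin{theorem}
Given simple rational \lrs $\lu^{(1)},\ldots,\lu^{(s)}$, semi-algebraic sets
$T_1,\ldots,T_h$ and a prefix-independent $\omega$-regular language, one can
decide whether the language contains the zone description.
\end{theorem}

\begin{proof}
Membership in the $T_j$ is determined by the signs of finitely many polynomials
$R$ with real algebraic coefficients. Expanding
$R(u^{(1)}_n,\ldots,u^{(s)}_n)$ gives a real power sum. By
Proposition~\ref{prop:pres} and the preceding construction, we can compute a
presentation $\lambda$, $(U_a)_a$ of the product of the sign descriptions of these
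sums. The zone description is the image of this product under a computable
letter-to-letter map $\phi$. It is therefore presented by $\lambda$ and the sets
$U'_b=\bigcup_{\phi(a)=b}U_a$. Apply Proposition~\ref{prop:decide}.
\end{proof}

\end{document}
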